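# Exact Sparse Customization of Deep Networks in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse personalized federated learning assumes that one deep model contains a good submodel for every client, and that the shared weights and the sparse patterns can both be learned from scattered data. Convergence analyses of such methods bound gradient norms and do not show that either is found. We prove that both can be found exactly, in polynomial time, for ReLU networks with random sign weights. The shared network has $J$ units per layer. Each client's noisy labels come from a hidden submodel with at most $\kappa$ units per layer, and the depth $L$ may grow like $\log\kappa$. Given the shared weights and $\Omega(\log J)$ outputs, a client recovers its pattern and ratio in every layer from $2^{O(L)}\kappa\,\mathrm{polylog}\,J$ samples. At constant depth and with $\Theta(\log J)$ outputs, this is optimal up to logarithms. If the shared weights are unknown, polynomially many sufficiently sparse clients recover all of them in $L$ rounds, although none has enough data to identify even its own submodel. Heterogeneity drives the proof, because averaging over sparse patterns separates the layers of a deep network.

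## I. Introduction

Devices in a federation differ in what they can compute and in what they need to predict. Structured sparsification addresses both differences. The server keeps one wide network, and each client keeps a subset of the units in every layer. The subset is the client's **sparse pattern**, and its relative size is the **sparse ratio**.

Early methods fix patterns by a rule [2], [3] or adjust them by weight magnitude [4]. Xue et al. [1] argue that patterns and ratios should be learned. Their objective refers to an optimal mask for each client, and their method FedLPS seeks it by thresholding learned importance scores. Their theorem bounds an averaged gradient norm, which leaves two questions open.

1. Can a client efficiently find its optimal pattern in a deep network, using roughly as many samples as the pattern has units?
2. Can the federation efficiently find the shared deep network when all patterns are hidden and all local datasets are that small?

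The questions are coupled. Patterns are defined in terms of the weights, and data from different clients cannot be aligned without the patterns. Depth is a further obstacle. Even for a single random network of constant depth, the algorithm of Daniely, Srebro and Vardi [5] needs time $(\text{size})^{\mathrm{poly}(1/\epsilon)}$ for prediction error $\epsilon$, and it does not recover weights.

We answer both questions for random shared weights with FedESC, a framework for Exact Sparse Customization. Our contributions are the following.

- **Patterns and ratios.** A fourth-degree importance score recovers a client's pattern in every layer, at sparse and dense ratios alike (Theorem 1).
- **Shared weights.** Clients that keep at most $J^{c}$ units per hidden layer, for a small constant $c$, jointly recover every weight of the dense network in polynomial time (Theorem 2). No label is ever produced by the dense network.
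- **Layer separation.** Averaging one cubic statistic over clients gives the third-moment tensor of a single weight matrix. The influence of deeper weights is smaller by a factor $\mathrm{poly}(\kappa)/\sqrt J$ (Lemmas 4–6).
- **Value of collaboration.** At constant depth and with $\Theta(\log J)$ outputs, $\tilde\Theta(\kappa)$ local samples are necessary and sufficient for a client of the federation to identify its submodel. An isolated client needs $\tilde\Omega(\kappa^2)$ (Proposition 1).

## II. Preliminaries and Problem Formulation

**Shared Model.** Layers $0,\dots,L$ have $J$ units each, and layer $0$ is the input. The shared weights are $W_1,\dots,W_L\in\{\pm1\}^{J\times J}$. To avoid rounding, let $9$ divide $J$. The activation is the standardized ReLU
$$\sigma(z)=\sqrt\chi\,(z+|z|-m),\qquad m=\sqrt{2/\pi},\qquad \chi=\frac1{2-m^2}\approx0.733,$$
which has mean $0$ and variance $1$ under $N(0,1)$.

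**Sparse Patterns and Ratios.** A client has sets $S_0,\dots,S_L\subseteq[J]$ with sizes $k_\ell$ and ratios $k_\ell/J$. On an input $x\in\mathbb R^{S_0}$, its submodel computes
$$u_0(x)=x,\qquad u_\ell(x)=k_\ell^{-1/2}\,\sigma\big(W_\ell[S_\ell,S_{\ell-1}]\,u_{\ell-1}(x)\big).\tag{1}$$
The client holds $n$ independent examples $(x,y)$ with
$$y=Hu_L(x)+\xi\in\mathbb R^C.\tag{2}$$
Here $H$ is a private output layer and $C\le\mathrm{poly}(J)$. Conditionally on everything else, the noise satisfies $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le1$. We write $|\cdot|$ for the Euclidean norm.

**Recovery Target.** A client knows $J$, $L$, its input features $S_0$ and a capability bound $\kappa$. It does not know $H$, the hidden patterns or their sizes. We want to recover all $W_\ell$ and all hidden patterns, up to a relabeling of the units in each hidden layer. The true parameters minimize every client's expected squared loss. Once weights and patterns are known, fitting $H$ is a linear regression on $k_L$ known features.

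## III. The FedESC Framework

### A. Overview

FedESC has $L$ rounds and uses fresh clients in each. At the start of round $\ell$, the server knows $W_1,\dots,W_{\ell-1}$.

- **Local pattern learning.** Each client uses these matrices to find $S_1,\dots,S_{\ell-1}$. It then reports a statistic of two further examples.
- **Global weight learning.** The server averages the reports and extracts $W_\ell$.

The patterns of the first $\ell-1$ layers can be found without knowing any deeper weight, so this procedure is not circular.

### B. Learning Patterns and Ratios

**Importance Score.** Let $e_t$ be the elementary symmetric polynomial of degree $t$. For a sign vector $w$, put
$$\phi_{t,w}(u)=t!\,e_t(w_1u_1,w_2u_2,\dots).$$
This is a multilinear version of the Hermite polynomial $\mathrm{He}_t(\langle w,u\rangle)$. The importance of a unit with incoming weights $w$ is the size of the correlation between $y$ and $\phi_{t,w}$.

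**Algorithm 1 (degree $t$, threshold $\tau$).** Split the samples into $\lceil100\log J\rceil$ equal groups. For each available layer $\ell=1,2,\dots$ in turn:

1. Compute $u_{\ell-1}(x)$ on all samples, using the patterns found so far.
2. For each $j\in[J]$, let $w=W_\ell[j,\hat S_{\ell-1}]$, where $\hat S_0=S_0$. Average $y\,\phi_{t,w}(u_{\ell-1}(x))$ in each group. Let $q_j$ be the median of the norms of these averages.
3. Output $\hat S_\ell=\{j:q_j>\tau/3\}$ and the ratio $|\hat S_\ell|/J$.

### C. Learning the Shared Weights

**Upload and Aggregation.** In round $\ell$, a client takes two examples $(x,y),(x',y')$. It pads $u=u_{\ell-1}(x)$ and $u'=u_{\ell-1}(x')$ with zeros to length $J$, and reports
$$Z=\langle y,y'\rangle\;u\otimes u'\otimes u'.$$
For a triple $\mathbf i=(i_1,i_2,i_3)$ of distinct units in layer $\ell-1$, define
$$T(\mathbf i)=J^2(J-1)(J-2)\;\mathbb E[Z(\mathbf i)\mid W].$$
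The server forms $\hat T$ by replacing the expectation with an average over $J^{12}$ clients.

**Decomposition.** Partition $[J]$ into equal blocks $I_1,I_2,I_3$. For $v\in\{\pm1\}^J$, let $v_a$ be its restriction to $I_a$, centered and scaled to unit length. To *refine* a pair $(h_1,h_2)$ against a tensor, replace $h_3,h_1,h_2$ in turn by the normalized contraction of the tensor with the other two vectors, for $\lceil\log_2J\rceil$ cycles.

**Algorithm 2 (absolute constants $K_1,K_2,\epsilon_1$).**

1. Restrict $\hat T$ to $I_1\times I_2\times I_3$ and subtract the mean along each mode. Divide by $\alpha_0(J/3)^{3/2}$, where $\alpha_0=m\chi^{L-\ell+1}$. Call the result $\mathcal T$.
2. If $\ell\ge2$, subtract $\sum_v\mathcal T(v_1,v_2,v_3)\,v_1\otimes v_2\otimes v_3$ from $\mathcal T$. The sum is over the columns of $W_{\ell-1}$.
3. For $a=1,2$, flatten $\mathcal T$ into a matrix with rows indexed by mode $a$. Let $\Pi_a$ project out the left singular vectors whose singular values exceed $K_1$.
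4. Repeat the following $J^{K_2}$ times. Draw $g\sim N(0,I)$, take the top singular pair of $\Pi_1\mathcal T(\cdot,\cdot,g)\Pi_2$, and refine it against $\mathcal T$. If $\mathcal T(h_1,h_2,h_3)\ge1-\epsilon_1$, refine again and record the sign vector of
$$\big(\mathcal T(\cdot,h_2,h_3),\ \mathcal T(h_1,\cdot,h_3),\ \mathcal T(h_1,h_2,\cdot)\big).$$
5. Return the set of recorded vectors and of those obtained from them by negating two blocks.

The server assigns the units at random to the cells of a $3\times3$ grid, with $J/9$ units per cell. It runs Algorithm 2 once with the grid rows as blocks and once with the grid columns. The vectors returned by both runs become the rows of $\hat W_\ell$.

## IV. Further Analysis

### A. Cost Analysis

**Local Cost.** Scoring layer $\ell$ takes $O(nJ(k_{\ell-1}+C))$ arithmetic operations for fixed $t$. Candidate rows can be streamed, so the only weights that a client stores are those of its own submodel and one further row.

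**Communication and Global Cost.** A client uploads once. Its report is described by $O(k_{\ell-1})$ numbers. The server performs $J^{O(1)}$ operations per round.

### B. Signal Propagation Analysis

Throughout, $B$ is a sufficiently large absolute constant and $J$ is sufficiently large. Call a pair of vectors $(u,u')$ *$\epsilon$-regular* if each of
$$\|u\|_\infty,\quad\|u'\|_\infty,\quad\big||u|^2-1\big|,\quad\big||u'|^2-1\big|,\quad|\langle u,u'\rangle|$$
is at most $\epsilon$. A quantity is *negligible* if it is $\exp(-\Omega(\log^3J))$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible.

**Assumption 1 (Sizes).** We have $\log^BJ\le\kappa\le J$ and $L\le(\log\kappa)/B$. Also $\kappa^{0.9}\le k_\ell\le\kappa$ for $\ell\ge1$.

**Assumption 2 (Random Weights).** The entries of $W_1,\dots,W_L$ are independent uniform signs. The entries of $H$ are independent $N(0,1/C)$ variables. These arrays are independent of each other and of the client's patterns and input law.

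**Assumption 3 (Spread Inputs).** For each fixed $r$, $\mathbb E|x|^r=O_r(1)$. Two independent inputs are $\kappa^{-0.44}$-regular w.o.p. These bounds are uniform over clients.

For example, $x$ may have $k_0\ge\kappa^{0.9}$ independent standardized sub-Gaussian coordinates, scaled by $k_0^{-1/2}$.

**Conventions.** The letter $K$ denotes a constant, $\Lambda$ a quantity at most $(\log J)^{O(1)}$, and $R$ a quantity at most $\kappa^{O(1)}$. Their values may change from line to line, and their implicit constants do not depend on $B$. We may therefore assume $\Lambda,K^L\le\kappa^{0.01}$.

We use hypercontractivity in the following form [7, Ch. 9]. A polynomial of bounded degree in independent signs, with values in a Euclidean space, has norm at most $\Lambda$ times its $L^2$ norm w.o.p.

Always $|u_\ell(x)|\le e^{O(\log^2J)}(1+|x|)$. By Cauchy–Schwarz, an event of negligible probability therefore contributes negligibly to every expectation below. By Markov's inequality, the same holds w.o.p. for conditional expectations given the weights. We omit these contributions.

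**Lemma 1.** Let $(u,u')$ be $\epsilon$-regular with $\epsilon\le1/4$. Let $w$ be a uniform sign vector, $z=\langle w,u\rangle$ and $z'=\langle w,u'\rangle$. Then
$$\mathbb E\sigma(z)^2=1+O(\epsilon),\qquad\mathbb E\sigma(z)\sigma(z')=\chi\langle u,u'\rangle+O(\epsilon^{3/2}).$$

*Proof.* Let $(g,g')$ be centered Gaussian with the covariance of $(z,z')$. We first show
$$\big|\mathbb E|z|-\mathbb E|g|\big|+\big|\mathbb E|zz'|-\mathbb E|gg'|\big|=O(\epsilon^{3/2}).\tag{3}$$

**Smoothing.** Let $\zeta,\zeta'$ be independent copies of a fixed symmetric variable with all moments finite and characteristic function supported in $[-\frac12,\frac12]$. Put $f(a)=\mathbb E|a+\epsilon\zeta|$. Then
$$0\le f(a)-|a|=\mathbb E(\epsilon|\zeta|-|a|)_+\le K\epsilon\,(1+|a|/\epsilon)^{-1}.$$
By the Berry–Esseen theorem, $z$ lies in any given interval of length $\epsilon$ with probability $O(\epsilon)$. Hence $\|f(z)-|z|\|_{L^2}=O(\epsilon^{3/2})$, and likewise for $z',g,g'$. It suffices to prove (3) after adding $(\epsilon\zeta,\epsilon\zeta')$ to both pairs.

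**Comparing densities.** Let $|s|,|s'|\le1/(2\epsilon)$ and $r^2=s^2+s'^2$. The numbers $\theta_i=su_i+s'u_i'$ lie in $[-1,1]$, so
$$\Big|\prod_i\cos\theta_i-e^{-\sum_i\theta_i^2/2}\Big|\le K\Big(\sum_i\theta_i^4\Big)e^{-\sum_i\theta_i^2/2}\le K\epsilon^2r^4e^{-r^2/4}.$$
By Fourier inversion, the two smoothed densities differ by $O(\epsilon^2)$ everywhere. Integrating $|ab|$ or $|a|$ against this difference over $[-\epsilon^{-1/8},\epsilon^{-1/8}]^2$ gives $O(\epsilon^{3/2})$. The complement contributes $O(\epsilon^2)$, because all fixed moments are bounded. This proves (3).

**Evaluating the moments.** The symmetry $w\mapsto-w$ gives
$$\mathbb E\sigma(z)^2=\chi\big(2|u|^2-2m\mathbb E|z|+m^2\big),$$
$$\mathbb E\sigma(z)\sigma(z')=\chi\langle u,u'\rangle+\chi\,\mathbb E(|z|-m)(|z'|-m).$$
Now $\mathbb E|g|$ and $\mathbb E|g'|$ equal $m+O(\epsilon)$. Also $\mathrm{Cov}(|g|,|g'|)=O(\epsilon^2)$, since $|\cdot|$ has no Hermite component of degree one. Apply (3). ∎

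Put $\delta=\kappa^{-2/5}$. For independent inputs $x,x'$, write $u_r=u_r(x)$, $u_r'=u_r(x')$ and $\rho_r=\langle u_r,u_r'\rangle$.

**Lemma 2.** W.o.p., $(u_r,u_r')$ is $\delta$-regular for all $r\le L$.

*Proof.* Given an $\epsilon$-regular pair in one layer, the coordinate pairs of the next layer are independent and sub-Gaussian at scale $k_{r+1}^{-1/2}$. By Lemma 1 and Bernstein's inequality, the next pair is $(K\epsilon+\Lambda\kappa^{-0.45})$-regular w.o.p. Iterating from $\kappa^{-0.44}$ gives at most $(K+1)^L\kappa^{-0.44}\le\delta$. ∎

### C. Pattern Recovery Analysis

Take $t=4$, or any fixed even $t\ge4$ if $\kappa\ge J^\gamma$ for a fixed $\gamma>0$. In the second case, constants in this subsection may depend on $t$ and $\gamma$. Fix a layer $\ell$ and a unit $j$, and define
$$w=W_\ell[j,S_{\ell-1}],\qquad\phi(x)=\phi_{t,w}(u_{\ell-1}(x)),\qquad b_r=\mathbb E_x[\phi(x)u_r(x)]\quad(r\ge\ell).$$

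**Lemma 3.** W.o.p., $|b_L|^2\le\Lambda\delta^t$ if $j\notin S_\ell$, and $|b_L|^2\ge100^{-L}/\kappa$ if $j\in S_\ell$.

*Proof.* For a $\delta$-regular pair and every $s\ge1$, we have $|\sum_i(u_iu_i')^s|\le2\delta^s$. Newton's identities then give, for each fixed $r$,
$$\mathbb E_w\,\phi_{r,w}(u)\phi_{r,w}(u')=(r!)^2\,e_r(u_1u_1',u_2u_2',\dots)=O(\delta^r).\tag{4}$$

**Inactive units.** If $j\notin S_\ell$, then $w$ is independent of the submodel. By (4) and Lemma 2, w.o.p.
$$\mathbb E_w|b_L|^2=\mathbb E_{x,x'}\big[\rho_L\,\mathbb E_w\phi(x)\phi(x')\big]=O(\delta^t).$$
Hypercontractivity in $w$ proves the first claim.

**An active unit in its own layer.** Let $z=\langle w,u_{\ell-1}(x)\rangle$. The row $w$ is independent of the map $u_{\ell-1}$. The preceding argument, with the constant $1$ in place of $u_L$, shows that w.o.p. $\mathbb E_x\phi_{r,w}(u_{\ell-1})=o(1)$ for $1\le r\le D$, where $D$ is an even constant chosen below.

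The power sums of the numbers $w_iu_{\ell-1,i}$ are $z$, then $1+O(\delta)$, and then $O(\delta)$. Newton's identities give
$$\phi_{r,w}(u_{\ell-1})=\mathrm{He}_r(z)+O(\delta)(1+|z|)^r.$$
Expanding $z^D$ in Hermite polynomials shows first that $\mathbb E_xz^D=O(1)$. It follows that the first $D$ moments of $z$ under $x$ are within $o(1)$ of the standard Gaussian moments.

For $g\sim N(0,1)$, two integrations by parts give $\mathbb E\sigma(g)\mathrm{He}_t(g)=\sqrt\chi\,m\,\mathrm{He}_{t-2}(0)$. This has absolute value above $0.68$. There is a constant $D$ such that any law whose first $D$ moments are close enough to the Gaussian ones reproduces this expectation to within $0.1$. Otherwise, a sequence of counterexamples would converge to the Gaussian in all moments, hence weakly and with uniform integrability, which is a contradiction.

Thus $|\mathbb E_x\sigma(z)\phi(x)|\ge1/2$. The $j$th coordinate of $b_\ell$ then gives $|b_\ell|^2\ge1/(4\kappa)$.

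**Passing through later layers.** Let $r\ge\ell$ and condition on the weights up to layer $r$. The coordinates of $\sqrt{k_{r+1}}\,b_{r+1}$ are independent copies of
$$X(v)=\mathbb E_x\big[\phi(x)\,\sigma(\langle v,u_r(x)\rangle)\big],$$
where $v$ is a uniform sign vector. Since $\sigma(z)-\sigma(-z)=2\sqrt\chi z$,
$$X(v)-X(-v)=2\sqrt\chi\,\langle v,b_r\rangle.$$
By the Paley–Zygmund inequality, $|\langle v,b_r\rangle|\ge|b_r|/2$ with probability at least $3/16$. Pairing $v$ with $-v$ shows that $X(v)^2\ge\chi|b_r|^2/4$ with probability at least $3/32$. W.o.p. this holds for a fraction $1/16$ of the coordinates. Hence $|b_{r+1}|^2\ge\chi|b_r|^2/64\ge|b_r|^2/100$. There are at most $L-1$ such steps. ∎

**Theorem 1 (Exact Patterns and Ratios).** Let Assumptions 1–3 hold. In either case below, with probability at least $1-J^{-18}$, Algorithm 1 given $W_1,\dots,W_\ell$ returns $S_1,\dots,S_\ell$, for every $\ell\le L$.

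- (a) If $C\ge B\log J$, take $t=4$ and $\tau=10^{-L}\kappa^{-1/2}$. Then $n=100^L\kappa\,(\log J)^{O(1)}$ samples suffice.
- (b) If $C\ge1$ is arbitrary and $\kappa\ge J^\gamma$ for a fixed $\gamma>0$, take a fixed even $t\ge110/\gamma$ and $\tau=J^{-20}10^{-L}\kappa^{-1/2}$. Then $n=J^{O(1)}$ samples suffice.

*Proof.* Consider the score $q_j$ computed with the true earlier patterns. Given all weights, the averaged vector has mean $Hb_L$. Since $H$ is independent of $b_L$, the quantity $|Hb_L|^2$ equals $|b_L|^2$ times an average of $C$ squared standard Gaussians.

Except with probability $O(J^{-20})$, this average lies in $[1/2,2]$ in case (a) and in $[J^{-40},\Lambda]$ in case (b). By Lemma 3, in both cases $|Hb_L|\ge\tau/\sqrt2$ for an active unit and $|Hb_L|=o(\tau)$ for an inactive one.

W.o.p. $|\phi(x)|$ and $|Hu_L(x)|$ are at most $\Lambda$. Hence w.o.p. the conditional second moment of $y\phi(x)$ is at most $\Lambda$. By Chebyshev's inequality, a group of $\Lambda\tau^{-2}$ samples has error at most $\tau/10$ with probability at least $0.9$. The median falls on the wrong side of $\tau/3$ with probability at most $J^{-20}$.

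Take a union bound over all $JL$ units. On the resulting event, induction on $\ell$ shows that the algorithm uses the true earlier patterns. Its scores are therefore the ones just analyzed, and reusing the samples is legitimate. ∎

### D. Weight Recovery Analysis

**Assumption 4 (Heterogeneous Sparse Clients).** We have $\kappa\le J^{1/B}$. Given $W$, clients are independent and identically distributed. Each draws a *profile*, consisting of its widths and an input law on $\mathbb R^{k_0}$, from an arbitrary distribution independent of $W$. It places its *slots* $[k_r]$ among the units by independent uniform injections $\pi_r:[k_r]\to[J]$, whose images are the sets $S_r$. The whole population follows one of two input models:

- *sparse inputs:* $k_0\le\kappa$, and the input law is arbitrary subject to Assumption 3;
- *dense inputs:* $k_0=J$ and $x\sim N(0,I_J/J)$.

We may now assume $R\le J^{0.01}$. Fix a round $\ell$. Let $\mathcal V$ consist of two families: the *rows* of $W_\ell$ and, if $\ell\ge2$, the *columns* of $W_{\ell-1}$. These are independent uniform sign vectors indexed by layer $\ell-1$.

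For $U\subseteq\{1,2,3\}$, write $v^U=\prod_{a\in U}v(i_a)$. A *pair tensor* is an array
$$Q(\mathbf i)=\frac1J\sum_{p\in\mathcal F,\ p'\in\mathcal F',\ p\ne p'}p^U\,p'^{\,U'},$$
where each of $\mathcal F,\mathcal F'$ is one of the two families, and $U,U'$ are nonempty sets with union $\{1,2,3\}$. There are $O(1)$ pair tensors.

**Lemma 4 (Layer Separation).** For sparse inputs, with probability $1-O(J^{-2})$, on all distinct triples
$$T=\sum_{v\in\mathcal V}\lambda_v\,v^{\otimes3}+\sum_Q\beta_QQ+D+\Xi.\tag{5}$$
Here $D$ is a sum of functions of at most two of the three indices, $|\lambda_v|,|\beta_Q|\le R$, and $\|\Xi\|_\infty\le R/\sqrt J$. There is a deterministic number $\alpha$ such that $|\lambda_v-\alpha|\le R/\sqrt J$ for every row $v$.

*Proof.* Fix a profile. All coefficients below are averaged over profiles at the end, which preserves the coefficient bounds and the $L^2$ bounds.

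Let $M$ collect the weights between the client's slots. For a triple $\mathbf a$ of distinct slots in layer $\ell-1$, put
$$F_{\mathbf a}(M)=\mathbb E_{x,x'}\big[\rho_L\,u_{\ell-1}(a_1)\,u'_{\ell-1}(a_2)\,u'_{\ell-1}(a_3)\big].$$
For uniform $M$, Lemma 2 gives $\|F_{\mathbf a}\|_{L^2}=O(1)$. We will use only the bound $R$. Since $\mathbb EH^\top H=I$ and the noise is centered,
$$T(\mathbf i)=J\sum_{\mathbf a}\mathbb E\big[F_{\mathbf a}(M)\mid W,\ \pi_{\ell-1}(\mathbf a)=\mathbf i\big].\tag{6}$$

**Expanding by shapes.** Write $F_{\mathbf a}=\sum_\Gamma\hat F_{\mathbf a}(\Gamma)M^\Gamma$. Here $\Gamma$ runs over sets of edges between consecutive layers, and $M^\Gamma$ is the product of their weights. Call $a_1,a_2,a_3$ the *roots*, and call all other endpoints of edges in $\Gamma$ *free*. The *shape* of $\Gamma$ is its class under relabeling of free vertices within their layers.

Suppose a shape $G$ has $n_G$ copies among the slots, and $N_G$ copies rooted at $\mathbf i$ in the full network. For $\Gamma$ of shape $G$, the conditional expectation of $M^\Gamma$ in (6) is the average $X_G(\mathbf i)$ of the $N_G$ corresponding monomials in $W$. Hence
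$$T=J\sum_G\alpha_GX_G,\qquad\alpha_G=\sum_{\mathbf a}\ \sum_{\Gamma\text{ of shape }G}\hat F_{\mathbf a}(\Gamma).$$

If $G$ has $r$ free vertices, counting their placements gives $n_G\le\kappa^r$ and $n_G/N_G\le(\kappa/J)^r$. For fixed $\mathbf i$, the $X_G(\mathbf i)$ are orthogonal in $L^2(W)$ and have squared norms $1/N_G$. Apply Cauchy–Schwarz within each shape, then Parseval's identity, and then sum over $\mathbf a$. Any collection of shapes with at least $r$ free vertices therefore contributes to $T(\mathbf i)$ an $L^2$ norm of at most
$$RJ\,(\kappa/J)^{r/2}.\tag{7}$$

**Three or more free vertices.** Shapes with $3\le r\le7$ have bounded degree. By (7) and hypercontractivity, their total is at most $R/\sqrt J$ on all triples w.o.p. Shapes with $r\ge8$ have total $L^2$ norm at most $RJ^{-3}$. Chebyshev's inequality and a union bound over triples give the same bound with probability $1-O(J^{-2})$. Both totals go into $\Xi$.

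**At most two free vertices.** There are $O(L)$ such shapes, and each has $|\alpha_G|\le R$. The empty shape is constant. A free vertex adjacent to a root lies in layer $\ell$ or $\ell-2$, so it corresponds to a member of $\mathcal V$. The remaining cases are as follows.

- *One free vertex.* Then $JX_G=\sum_{v\in\mathcal F}v^U$. This goes into $D$ unless $U=\{1,2,3\}$, in which case it contributes to the $\lambda_v$. Define $\alpha$ as the coefficient of the *star*, in which one vertex of layer $\ell$ is joined to all three roots.
- *Two nonadjacent free vertices.* Then $JX_G$ is a bounded multiple of a pair tensor, or it omits an index and goes into $D$.
- *Two adjacent free vertices, neither touching a root.* Then $X_G$ is a constant plus functions of single indices, so it goes into $D$.
- *Two adjacent free vertices, one touching the roots in $U$.* The other touches no root, since layers $\ell$ and $\ell-2$ are not adjacent. If the other vertex is outside layer $\ell-1$, then $JX_G=\sum_v\varepsilon_vv^U$. Each $\varepsilon_v$ is an average of $J$ weights and does not depend on $\mathbf i$. W.o.p. $|\varepsilon_v|\le\Lambda/\sqrt J$, so the term goes into $D$ or changes the $\lambda_v$ by at most $R/\sqrt J$. If the other vertex is in layer $\ell-1$, it must avoid the roots. This rescales the preceding term by $J/(J-3)$ and adds $-(J-3)^{-1}\sum_a\sum_vv^{U\triangle\{a\}}$. Each inner sum is constant or is at most $\Lambda\sqrt J$ w.o.p., so the addition goes into $D$ and $\Xi$.

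These cases give (5). ∎

The deeper layers affect the leading coefficient only through a known positive factor.

**Lemma 5.** For sparse inputs, $\alpha=(1+o(1))\,\alpha_0$.

*Proof.* Write $u=u_{\ell-1}$ and $u'=u'_{\ell-1}$. Let $w_b$ be the incoming weights of slot $b$ in layer $\ell$. By definition, $\alpha=\mathbb E[\rho_L\Theta]$, where $\Theta=\sum_b\theta(w_b)$ and
$$\theta(w)=\sum_{\mathbf a\text{ distinct}}w_{a_1}w_{a_2}w_{a_3}\,u_{a_1}u'_{a_2}u'_{a_3}.$$
Given a regular pair $(u,u')$, the $\theta(w_b)$ are independent and centered, with bounded variance. Thus $\mathbb E|\Theta|=O(\sqrt\kappa)$.

The variable $\Theta$ does not depend on weights beyond layer $\ell$. For $r\ge\ell$, Lemmas 1 and 2 therefore give
$$\mathbb E[\rho_{r+1}\Theta]=\chi\,\mathbb E[\rho_r\Theta]+O(\delta^{3/2}\sqrt\kappa)=\chi\,\mathbb E[\rho_r\Theta]+O(\kappa^{-1/10}).$$

By independence of the rows, $\mathbb E[\rho_\ell\Theta]=\mathbb E[\sigma(z)\sigma(z')\theta(w)]$, where $z=\langle w,u\rangle$ and $z'=\langle w,u'\rangle$. Inclusion–exclusion gives
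$$\theta(w)=z(z'^2-|u'|^2)-2\langle u,u'\rangle z'+2\sum_aw_au_au_a'^2.$$
The last two terms have $L^2$ norm $O(\delta)$. As $\delta\to0$, the pair $(z,z')$ converges to two independent standard Gaussians, uniformly over regular pairs and with bounded moments. Hence
$$\mathbb E[\rho_\ell\Theta]=\mathbb E[g\sigma(g)]\;\mathbb E[(g^2-1)\sigma(g)]+o(1)=\chi m+o(1).$$
It follows that $\alpha=\chi^{L-\ell}(\chi m+o(1))+O(\kappa^{-1/10})$. The claim holds because $\chi^L\ge\kappa^{-0.01}$. ∎

**Lemma 6.** Lemmas 4 and 5 also hold for dense inputs.

*Proof.* Let $M_1=W_1[S_1,:]$. The first-layer preactivations $z=M_1x$ and $z'=M_1x'$ are independent, with Gaussian density $f_\Delta$ of covariance $I+\Delta=M_1M_1^\top/J$. The diagonal of $\Delta$ is zero. W.o.p. its entries are at most $\Lambda/\sqrt J$ for every choice of $S_1$.

For $\ell\ge2$, $F_{\mathbf a}$ is the integral against $f_\Delta(z)f_\Delta(z')$ of a function $\Psi$ of $z,z'$ and the deeper weights. For $\ell=1$, put $\Psi=\rho_L$. Gaussian integration by parts gives
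$$J^3\,\mathbb E_{x,x'}[\rho_L\,x_{i_1}x'_{i_2}x'_{i_3}]=-\sum_{b_1,b_2,b_3}\ \prod_{a=1}^3M_1[b_a,i_a]\int\Psi\;\partial_{b_1}f_\Delta(z)\;\partial_{b_2}\partial_{b_3}f_\Delta(z').$$

**Expanding in $\Delta$.** Expand these integrals to second order around $\Delta=0$. Every derivative of $f_\Delta$ that occurs is $f_\Delta$ times a polynomial of bounded degree whose $L^4(f_0)$ norm is at most $R$. Also $\|f_\Delta/f_0\|_{L^4(f_0)}=O(1)$, because $\|\Delta\|_F=o(1)$. By Hölder's inequality, all derivatives of the integrals up to order three are at most $R\,\|\Psi\|_{L^2(f_0\otimes f_0)}$.

Lemma 2, started from independent Gaussian preactivations, shows that the last norm is $O(1)$ w.o.p. So the Taylor remainder contributes at most $J\cdot RJ^{-3/2}$ to $T$, and goes into $\Xi$.

**Reducing to sparse inputs.** An off-diagonal entry $\Delta_{bb'}$ is the average of $M_1[b,i]M_1[b',i]$ over a uniform input unit $i$. A monomial of degree at most two in $\Delta$ is thus an average over at most two independent input units. Split this average according to whether those units coincide with each other or, when $\ell=1$, with a root.

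This writes the Taylor polynomial in the form (6), with two input slots, three more root slots if $\ell=1$, and functions of $L^2$ norm at most $R$. The proof of Lemma 4 applies.

**The star coefficient.** In a term of positive degree in $\Delta$ with no coincidence, every monomial has an edge at a free input slot. Such a term does not contribute to the star. Coincidences have probability $O(1/J)$. So $\alpha$ is within $R/J$ of its value at $\Delta=0$. There the proof of Lemma 5 applies, with $\theta=z_b(z_b'^2-1)$ for slot $b$ when $\ell=1$. ∎

The pair tensors in (5) can be larger than a single component $v^{\otimes3}$. The next lemma shows that they still cannot hide a row or create a false one.

**Lemma 7 (Exact Decomposition).** Fix a partition independently of $W$. With probability $1-O(J^{-2})$ over $W$, the following holds for every $\hat T$ with $\|\hat T-T\|_\infty\le J^{-1/2}$. Algorithm 2 returns, w.o.p. over its own randomness, exactly the rows of $W_\ell$ with an even number of blocks negated.

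*Proof.* Let $\eta=RJ^{-1/4}$, so that $R\eta=o(1)$. Centering annihilates $D$. After Step 1,
$$\mathcal T=\sum_{v\in\mathcal V}\mu_v\,v_1\otimes v_2\otimes v_3+\mathcal E,$$
where $\mu_v=\alpha/\alpha_0+O(\eta)=1+o(1)$ for rows and $|\mu_v|\le R$ for columns.

By Hoeffding's inequality and the $O(\sqrt J)$ bound on the norm of a random sign matrix, w.o.p. $\sqrt{J/3}\,v_a$ agrees with $v$ on $I_a$ up to $o(1)$ in each entry, and
$$|\langle p_a,v_a\rangle|\le\Lambda/\sqrt J\quad(p\ne v),\qquad\sum_{v\in\mathcal V}\langle v_a,h\rangle^2\le K|h|^2\quad\text{for all }h.\tag{8}$$

**Bounding $\mathcal E$.** We claim that w.o.p.:

- (E1) the entries of $\mathcal E$ are at most $RJ^{-3/2}$;
- (E2) contracting mode $a$ of $\mathcal E$ with any $v_a$ gives a matrix with entries at most $RJ^{-3/2}$;
- (E3) $|\mathcal E(h_1,h_2,h_3)|\le\eta$ for all unit vectors $h_1,h_2,h_3$.

The contribution of $\Xi+\hat T-T$ has entries at most $RJ^{-2}$, so it satisfies all three. Consider a pair tensor $Q$. One of $U,U'$ has at least two elements, so by symmetry assume $\{1,2\}\subseteq U$. Clearly $\|Q(\mathbf i)\|_{L^2}=O(1)$. We show that
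$$\sum_{i_a\in I_a}v(i_a)Q(\mathbf i)\qquad\text{and}\qquad\sum_{i_2\in I_2}Q(i_1,i_2,i_3)\,Q(i_1',i_2,i_3)\quad(i_1\ne i_1')\tag{9}$$
both have $L^2$ norm $O(\sqrt J)$.

Condition on the coordinates of all vectors at the indices that are not summed. The summands become independent and identically distributed. Their unconditional second moments are bounded, by hypercontractivity. It therefore suffices to show that their conditional mean has $L^2$ norm $O(J^{-1/2})$.

In the first sum, the mean vanishes if $a\in U\cap U'$. Otherwise, the vector carrying index $a$ must equal $v$. This leaves $J^{-1}$ times a sum of at most $J$ distinct monomials, as required.

In the second sum, the mean is $J^{-2}$ times a sum of monomials. They are indexed by the quadruples $(p,p',q,q')$ whose factors at $i_2$ cancel.

- If $2\in U'$, then $\{p,p'\}=\{q,q'\}$. There are $O(J^2)$ terms. The factor at $i_1$ determines $p$ up to two choices, so each monomial occurs $O(J)$ times.
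- If $2\notin U'$ and $1\in U'$, then $p=q$. There are $O(J^3)$ terms, and the factors at $i_1,i_1'$ determine a term up to $O(1)$ choices.
- If $U'=\{3\}$, then $p=q$, and the factor at $i_1$ determines $p$. The $O(J^3)$ terms with $p'\ne q'$ have multiplicity at most two. The $O(J^2)$ others have multiplicity at most $J$.

In every case, $O(J^3)$ pairs of terms have equal monomials. So the $L^2$ norm of the mean is $O(J^{-2}J^{3/2})$, as required.

By hypercontractivity, w.o.p. all entries of $Q$ are at most $\Lambda$ and all sums (9) are at most $\Lambda\sqrt J$. Centering multiplies entrywise bounds by a constant, and the mean of $v$ on a block is at most $\Lambda/\sqrt J$. This gives (E1) and (E2).

The Gram matrix of a slice $Q(\cdot,\cdot,i_3)$ has absolute row sums at most $\Lambda J^{3/2}$. The slice therefore has operator norm at most $\Lambda J^{3/4}$, and $|Q(h_1,h_2,h_3)|\le\Lambda J^{5/4}$ for unit vectors. Centering is an orthogonal projection in each mode, so (E3) follows.

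**Removing the columns.** By (8) and (E3), $\mathcal T(v_1,v_2,v_3)=\mu_v+O(\eta)$. After Step 2, every column therefore has coefficient $\mu_v=O(\eta)$.

**Refining.** Let $v$ be a row, and let the unit vectors $h_1,h_2$ be within $\epsilon$ of $v_1,v_2$. Write $\langle p_a,h_a\rangle=\langle p_a,v_a\rangle+\langle p_a,h_a-v_a\rangle$. By (8), the sequence $(\langle p_1,h_1\rangle\langle p_2,h_2\rangle)_{p\ne v}$ has Euclidean norm $O(\epsilon^2+\eta)$. Using (8) again and (E3),
$$\big|\mathcal T(h_1,h_2,\cdot)-\mu_v\langle v_1,h_1\rangle\langle v_2,h_2\rangle v_3\big|=O(\epsilon^2+\eta).$$
The same estimate holds in each mode. So there is a constant $\epsilon_0>0$ with the following property. If $(h_1,h_2)$ is within $\epsilon_0$ of $(s_1v_1,s_2v_2)$ for signs $s_1,s_2$, then refinement ends within $O(\eta)$ of $(s_1v_1,s_2v_2,s_1s_2v_3)$. Such a triple passes the test in Step 4.

**Reaching every row.** By (8) and (E2), the contraction of $\mathcal T$ with $v_a$ has Frobenius norm $O(1)$. Hence $|(I-\Pi_a)v_a|=O(1/K_1)$ for $a=1,2$. By (8) and (E3), $\mathcal T(\cdot,\cdot,v_3)=v_1v_2^\top+o(1)$ in operator norm.

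Write $g=g_0v_3+g^\perp$ with $g^\perp\perp v_3$. We use the Gaussian series inequality [8, Thm. 1.5]: for $d\times d$ matrices $A_i$ and independent standard Gaussians $g_i$,
$$\Pr\Big(\Big\|\sum_ig_iA_i\Big\|\ge s\Big)\le2d\,e^{-s^2/(2\nu)},\qquad\nu=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\ \Big\|\sum_iA_i^\top A_i\Big\|\Big\}.$$
The projections in Step 3 ensure $\nu\le K_1^2$ for the series $\Pi_1\mathcal T(\cdot,\cdot,g^\perp)\Pi_2$. Its norm is thus at most $2K_1\sqrt{\log J}$ with probability at least $1/2$. Independently, $g_0\ge K_1^2\sqrt{\log J}$ with probability $J^{-O(1)}$. On both events,
$$\big\|g_0^{-1}\,\Pi_1\mathcal T(\cdot,\cdot,g)\Pi_2-v_1v_2^\top\big\|=O(1/K_1)+o(1).$$
For $K_1$ large, the top singular pair is then within $\epsilon_0$ of $\pm(v_1,v_2)$. For $K_2$ large, w.o.p. this happens for every row in some trial.

**Excluding false rows.** Suppose a unit triple passes the test. Put $P_v=\prod_a|\langle v_a,h_a\rangle|$. The columns and $\mathcal E$ contribute $o(1)$, so $\sum_{\text{rows}}P_v\ge1-\epsilon_1-o(1)$.

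By (8), the rows with some factor below $J^{-1/8}$ contribute $o(1)$. At most $KJ^{1/4}$ rows remain, and their Gram matrix in each mode is $I+o(1)$ in operator norm. The AM–GM inequality gives $\sum P_v^{2/3}\le1+o(1)$ over these rows. Consequently $\max_vP_v\ge(1-\epsilon_1)^3-o(1)$. For $\epsilon_1$ small, the triple is within $\epsilon_0$ of a row, up to signs. The second refinement brings it within $O(\eta)$, with signs whose product is $1$.

**Rounding.** By multilinearity, we may take all signs positive. Let $\mathbf e_i$ be the coordinate vector of $i\in I_3$. By (8) and (E1), the slice $\sqrt J\,\mathcal T(\cdot,\cdot,\mathbf e_i)$ has operator norm at most $R$. Replacing $(h_1,h_2)$ by $(v_1,v_2)$ therefore changes its value by $O(R\eta)=o(1)$.

At $(v_1,v_2)$, the contribution of $\mathcal E$ is $o(1)$ by (E2). The $O(\eta)$ parts of the coefficients $\mu_p$ contribute $o(1)$ by (8). Thus
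$$\sqrt{J/3}\;\mathcal T(h_1,h_2,\mathbf e_i)=v(i)+\frac\alpha{\alpha_0}\sum_{\text{rows }p\ne v}\langle p_1,v_1\rangle\langle p_2,v_2\rangle\sqrt{J/3}\;p_3(i)+o(1).$$
Given $v$, the summands are independent and symmetric, and w.o.p. each is at most $\Lambda/J$. By Hoeffding's inequality, their sum is $o(1)$ w.o.p., for all $v$ and $i$. The sign is therefore $v(i)$. The other two blocks are handled in the same way. ∎

**Theorem 2 (Exact Recovery of the Shared Model).** Let Assumptions 1–4 hold. Let each client have the number of samples in Theorem 1(a) or 1(b), under the corresponding condition. With probability at least $1-1/J$, FedESC recovers $W_1,\dots,W_L$ exactly, up to relabeling the units in each hidden layer. It uses $L$ rounds, $LJ^{12}$ clients and $\mathrm{poly}(J)$ operations. After a final broadcast, every participating client recovers all of its patterns and ratios.

*Proof.* By Theorem 1 and a union bound, except with probability $LJ^{-6}$, Algorithm 1 succeeds for every client when it is given the true weights. It then also succeeds for any relabeling of them.

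Define $Z$ using the true patterns. Lemma 2 and the noise bound give $\mathbb E\|Z\|_F^2=O(1)$. By Markov's inequality, with probability $1-O(J^{-2})$ the average of $J^{12}$ reports is within $J^{-5}$ of $\mathbb E[Z\mid W]$ in Frobenius norm. Then $\|\hat T-T\|_\infty\le1/J$.

Suppose the first $\ell-1$ rounds have succeeded. The actual reports are then the ones just analyzed, in the server's labeling. The server's grid is uniformly random in any labeling, so in the true labeling it is independent of $W$. Lemma 7 thus applies to both partitions.

Every row of $W_\ell$ occurs in both lists. Conversely, suppose a row $v$ with block signs $s_1,s_2,s_3$ in the first partition equals a row $v'$ with block signs $s_1',s_2',s_3'$ in the second. W.o.p. no two distinct rows agree up to sign on a grid cell, so $v=v'$. Then $s_a=s_b'$ for all $a,b$. The three signs $s_a$ are equal and have product $1$, so they are all positive. The intersection is therefore exactly the set of rows.

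Induction on $\ell$ completes the proof, with total failure probability $O(LJ^{-2})$. ∎

Theorem 1 does not use Assumption 4. A model learned from sparse clients of capability $\kappa$ therefore also serves any new client that satisfies Assumptions 1–3 with a capability $\kappa'\in[\kappa,J]$. This includes clients with constant sparse ratios.

### E. Sample Complexity Analysis

**Proposition 1.** Let Assumptions 1–3 hold, with $k_\ell=\kappa\le J/2$ for $\ell\ge1$ and $k_0\ge\kappa$. Let the hidden patterns be independent and uniform, and let $\xi\sim N(0,I_C/C)$. For success probability $2/3$:

- a client that knows $W$ needs $\Omega(L\kappa\log(J/\kappa)/C)$ samples to identify its patterns;
- an isolated client needs $\Omega(L\kappa^2/C)$ samples to identify its submodel's sign weights up to relabeling.

*Proof.* By the Gaussian channel bound, $n$ samples carry at most $\frac{nC}2\log(1+\mathbb E|u_L|^2)\le nC$ nats about all parameters jointly. If each possible answer has prior probability at most $p$, Fano's inequality bounds the success probability by $(nC+\log2)/\log(1/p)$. In the first problem, $p=\binom J\kappa^{-L}$. In the second, we may take $p=(\kappa!)^L2^{-L\kappa^2}$. ∎

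## V. Related Work

**Sparse Personalization.** HeteroFL [2] and FjORD [3] assign nested submodels. FedSpa [4] and FedLPS [1] adapt masks to local data and give stationarity-type bounds. We take from [1] the formulation with shared weights and client-specific unit masks, and the idea of thresholding an importance score. Our score and aggregation rule are different, and our theorems make no claim about the FedLPS updates. Fischer and Burkholz [13] study the recovery of planted subnetworks experimentally.

**Shared Representations.** Efficient recovery from many small clients is known for linear representations [9], [10], and multi-task guarantees exist for two-layer ReLU networks [11]. Multiplying two labels from one task is a standard device in this area; see Kong et al. [12]. In those representation models, tasks differ in their output layer. Here they differ in every layer. We know of no earlier polynomial-time recovery guarantee for the patterns or the shared weights in this setting.

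**Learning Neural Networks.** With one hidden layer, tensor methods recover nondegenerate networks [16], and positive sums of ReLUs are learnable in fully polynomial time [14], [15]. General networks of that depth are hard under lattice assumptions [6].

For deep networks, the closest results are the approximation scheme of [5] and the layerwise algorithm of Arora et al. [17]. The latter learns sparse random generative networks with sign weights by observing their bottom layer. Other guarantees take time exponential in the network size [18], use chosen queries [19], or rely on a hierarchy of labels [20]. Statistical-query lower bounds for related random networks [21] suggest that logarithmic depth is a natural limit. We do not prove such a bound for our model.

**Proof Techniques.** The expansion by shapes is the orthogonal decomposition of generalized $U$-statistics of Janson and Nowicki [22]. Lemma 1 is a sign-weight version of the dual activation calculation in [23]. The Gaussian behavior of typical projections in Lemma 3 goes back to Diaconis and Freedman [24]. Algorithm 2 combines random contraction [25], truncation of large singular values [26] and tensor power iteration [27]. The additional ingredients here are the use of sparse patterns to separate layers, the reflection argument that carries a unit's signal to the output, and the error bounds that make the decomposition exact.

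## VI. Conclusion

For deep ReLU networks with random sign weights, sparse customization can be solved exactly in polynomial time. At constant depth and with logarithmically many outputs, a client needs only nearly linearly many samples in its own width to find its patterns and ratios. A population of such clients determines a dense model far wider than any of their submodels.

The result is an average-case theorem with large polynomial exponents. It assumes that labels come from submodels and that patterns are independent of the weights. Weight recovery also requires very sparse training clients. Real-valued trained weights, and weight recovery from clients with constant sparse ratios, are not covered.
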